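\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Efficient Network Structures with Non-Separable Connection Costs of Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the efficient networks of the connection model with pair-specific costs and benefits of bounded heterogeneity. The net cost of a link is its cost less what its two ends gain over a two-step connection. We assume that, in suitable units, net costs are at most $R$, that they are at least $1$ except on links of at most $R$ exceptional agents, and that every pair loses at least $1$ when its distance grows from two to three. We show that every efficient network then has a core of $2^{O(R^2)}$ agents, however large the population. Each other agent links to its cheapest set in a family of pairwise intersecting subsets of the core. The order of the exponent is optimal, and for fixed $R$ an efficient network can be computed in polynomial time. When there are no exceptional agents, we identify exactly which families occur in large populations. In that case we also show that large efficient networks are stars if net costs satisfy the triangle inequality or differ by a fixed factor below four. The constant four is sharp.
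\end{abstract}

\section{Introduction}

A basic question in the study of network formation is which structure maximizes total utility. In the \textit{connection model} of \cite{jw}, agents pay for their links and receive benefits that decay with distance. With identical agents, the efficient network is empty, complete or a star.

\cite{hmd} introduced \textit{separable} costs, under which each agent pays its own fixed price per link. They showed that a connected efficient network is a generalized star with a core-periphery structure. \cite{sv} and \cite{ov21,ov22} obtained related characterizations for agents of different values, in the last case also with links of different strengths. In all these solutions, one agent is linked to everyone else in the non-trivial component. Costs that depend on the pair have been studied for particular geographies (\citealp{jg,jr,cr}). \cite{hmd} left the non-separable case open, naming costs based on similarity as an example, and noted that it can be intractable.

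Here we solve the model for arbitrary pair-specific costs and benefits under the bounds stated in the abstract, which we call \textit{$R$-boundedness}. The main example has a common benefit function $b$ with $b(2)>b(3)$, and any costs in a fixed closed interval above $b(1)-b(2)$. This is the range in which a large homogeneous population is efficiently connected by a star. For $R$-bounded instances we prove the following.
\begin{itemize}
\item Every efficient network has a core of size $2^{O(R^2)}$. Each peripheral agent links to its cheapest set in an intersecting family of subsets of the core (Theorem~\ref{main}). The description is exact, and the order of the exponent cannot be improved (Theorem~\ref{size}).
\item Without exceptional agents, the families that arise in large populations, for some $R$, are precisely the \textit{critical} intersecting families (Theorem~\ref{arch}). They include majority systems and finite projective planes, in which no agent is linked to everyone.
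\item Without exceptional agents, large efficient networks are stars if net costs differ by a fixed factor below four or satisfy the triangle inequality (Theorem~\ref{star}).
\item For fixed $R$, an efficient network can be found in polynomial time. For common benefits with $b(2)>b(3)$, this lets us classify every cost interval as polynomially solvable or NP-hard (Theorem~\ref{comp}).
\end{itemize}

The closest mathematical work concerns unweighted graphs of diameter two with few edges and a bound on the degrees (\citealp{ers}). \cite{ps} described their asymptotic size through intersecting families and linear programming, and the idea of encoding sparse graphs of diameter two by such families comes from that literature. In our problem links have different costs, any diameter is allowed, and we describe every optimum exactly. We also use the set-pair method for kernels of intersecting families (\citealp{tuza}; see also \citealp{af}).

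\section{Model}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents. In a network $g$, let $N_i$ be the set of neighbors of $i$, let $\bar N_i=N_i\cup\{i\}$, and let $d_{ij}$ be the distance between $i$ and $j$. Utilities are
\[
u_i(g)=\sum_{j\ne i}b_{ij}(d_{ij})-\sum_{j\in N_i}c_{ij},\qquad U(g)=\sum_{i}u_i(g),
\]
where each $b_{ij}$ is non-increasing on $\{1,2,\dots,\infty\}$ and $b_{ij}(\infty)=0$. A network is \textit{efficient} if it maximizes $U$. Benefits are \textit{common} if all $b_{ij}$ equal one function $b$, and we then write $\Delta=b(1)-b(2)$.

Put $B_{ij}=b_{ij}+b_{ji}$ and define the \textit{net cost} of a link by
\[
\gamma_{ij}=c_{ij}+c_{ji}-\bigl(B_{ij}(1)-B_{ij}(2)\bigr).
\]
Write $\gamma(x,S)=\sum_{h\in S}\gamma_{xh}$. Two agents are \textit{far} if their distance is at least three, possibly infinite. Then $U(g)=\sum_{i<j}B_{ij}(2)-L(g)$, where the \textit{loss} is
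\begin{equation}\label{loss}
L(g)=\sum_{ij\in g}\gamma_{ij}+\sum_{\{i,j\}\text{ far}}\bigl(B_{ij}(2)-B_{ij}(d_{ij})\bigr).
\end{equation}
Thus the efficient networks are the minimizers of $L$.

Let $R$ be a positive integer. An instance is \textit{$R$-bounded} if there are a unit of utility and a set $E$ of at most $R$ \textit{exceptional} agents such that
\begin{enumerate}
\item[(B1)] $\gamma_{ij}\le R$ for all pairs;
\item[(B2)] $\gamma_{ij}\ge1$ for all pairs with $i,j\notin E$;
\item[(B3)] $B_{ij}(2)-B_{ij}(3)\ge1$ for all pairs.
\end{enumerate}
We always work in that unit. Links of exceptional agents may have negative net cost. If benefits are common, $b(2)>b(3)$, and all $c_{ij}$ lie in $[\underline c,\overline c]$ with $\underline c>\Delta$, then for every $n$ we may take
\begin{equation}\label{Rvalue}
E=\emptyset,\qquad R=\left\lceil\frac{\overline c-\Delta}{\min\{\underline c-\Delta,\ b(2)-b(3)\}}\right\rceil .
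\end{equation}

A set of agents \textit{dominates} its members and their neighbors, and it is \textit{dominating} if it dominates everyone. A family of non-empty sets is \textit{intersecting} if every two of its members meet. We write $e(W)$ for the number of links of $g$ with both ends in $W$, and $f$ for the number of far pairs of $g$. A \textit{star} always includes all $n$ agents. Throughout,
\[
A=6R^2,\qquad K=2^{24A}=2^{144R^2}.
\]

\subsection{Efficient Structures under Non-Separable Connection Costs}

Lemma~\ref{dom} shows that any one agent can be brought within distance two of everyone at bounded cost. Lemma~\ref{kernel} recalls a fact about intersecting families. Lemma~\ref{cover} combines them to bound the core, and Theorem~\ref{main} then gives the efficient structure.

\begin{lemma}\label{dom}
An efficient network $g$ of an $R$-bounded instance has a dominating set $Z\supseteq E$ with $|Z|\le6R$. Moreover: (a) every agent is far from at most $A$ others; (b) $e(W)\le A|W|$ for every $W\subseteq N\setminus Z$.
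\end{lemma}

\begin{proof}
If $n\le2R$, take $Z=N$. Otherwise, delete all links inside $N\setminus E$ and then add all missing links of agent $1$. The new network has no far pair, so efficiency of $g$ gives $e(N\setminus E)+f\le Rn$. For each $y\notin E$, count its neighbors outside $E$ together with the agents far from it. These counts sum to at most $2Rn$, and $|N\setminus E|\ge n/2$. Hence some $y$ has count at most $4R$. Let $Z$ consist of $E$, $\bar N_y$ and the agents far from $y$. This set is dominating, and $|Z|\le5R+1\le6R$.

To \textit{attach} an agent means to add all its missing links to $Z$. This costs at most $A$. Provided no link meeting $Z$ has been deleted, it puts the agent within distance two of everyone. Attaching a single agent proves (a).

For (b), delete the links inside $W$ and attach every member of $W$. No pair meeting $W$ is now far. Consider $u,v\notin W$ with a shortest path in $g$ that used a deleted link, and let $w$ be the first member of $W$ on that path. The part from $u$ to $w$ survives. The part from $w$ to $v$ had length at least two, and $w$ is now within distance two of $v$. So no distance between agents outside $W$ increases. The loss therefore changes by at most $A|W|-e(W)$, which must be non-negative.
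\end{proof}

We use the skew set-pair inequality of \cite{frankl} in the following form.
\begin{quote}
(SP) Let $F_1,\dots,F_t$ and $G_1,\dots,G_t$ be sets of size at most $s$. If $F_i\cap G_i=\emptyset$ for all $i$ and $F_i\cap G_j\ne\emptyset$ for all $i<j$, then $t\le\binom{2s}{s}\le4^s$.
\end{quote}
The next lemma is known (\citealp{tuza,af}). We include its short proof.

\begin{lemma}\label{kernel}
For every finite intersecting family of sets of size at most $s$, there is a set $T$ with $|T|\le s4^s$ such that $F\cap G\cap T\ne\emptyset$ for all members $F,G$.
\end{lemma}

\begin{proof}
Take a minimal $T$ with this intersection property, and replace each member by its intersection with $T$. By minimality, for each $h\in T$ there are members with $F_h\cap G_h=\{h\}$. Choose $h_1,\dots,h_t\in T$ successively, with $h_j\notin\bigcup_{i<j}F_{h_i}$, until the sets $F_{h_i}$ cover $T$. The pairs $(F_{h_i},G_{h_i}\setminus\{h_i\})$ satisfy (SP). Hence $|T|\le st\le s4^s$.
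\end{proof}

\begin{lemma}\label{cover}
In an efficient network $g$ of an $R$-bounded instance, some set $C_0$ of at most $2^{12A}$ agents meets every link and contains both members of every far pair.
\end{lemma}

\begin{proof}
Put $s=5A$. Call $x$ \textit{light} if $|\bar N_x|\le s$, and \textit{heavy} otherwise. Note that $x$ and $y$ are far exactly when $\bar N_x\cap\bar N_y=\emptyset$.

Let $Y$ be the set of light agents that are far from some light agent. Choose pairs $(u_j,v_j)$ successively as follows. Take $v_j\in Y$ far from none of $u_1,\dots,u_{j-1}$, and take a light agent $u_j$ far from $v_j$. The pairs $(\bar N_{u_j},\bar N_{v_j})$ satisfy (SP), so the process stops after at most $4^s$ steps. When it stops, each member of $Y$ is far from some $u_j$. Lemma~\ref{dom}(a) gives $|Y|\le A4^s$.

The sets $\bar N_x$, for light $x\notin Y$, form an intersecting family. Let $T$ be given for this family by Lemma~\ref{kernel}, and put $H=Z\cup Y\cup T$. Then $|H|\le7A4^s$. Let $X$ be the set of heavy agents outside $H$.

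Delete all links inside $N\setminus H$, and attach every member of $H\cup X$. Any two agents outside $H\cup X$ have a common neighbor in $T$, and their links to it survive. So the new network has no far pair, and efficiency of $g$ gives
\begin{equation}\label{repair}
e(N\setminus H)+f\le A(|H|+|X|).
\end{equation}

We next bound $|X|$. Each member of $X$ has at least $s-|Z|\ge4A$ neighbors outside $Z$. Put $W=(H\cup X)\setminus Z$, and count the links to $N\setminus Z$ at each member of $X$. A link inside $W$ is counted at most twice. Any other counted link lies inside $N\setminus H$ and is counted once. By Lemma~\ref{dom}(b) and (\ref{repair}),
\[
4A|X|\le2e(W)+e(N\setminus H)\le3A(|H|+|X|).
\]
Thus $|X|\le3|H|$, and (\ref{repair}) gives $e(N\setminus H)+f\le4A|H|$.

Let $C_0$ consist of $H$, the ends of the links inside $N\setminus H$, and the members of far pairs. Since $A\ge6$, we have $|C_0|\le9A|H|\le63A^22^{10A}\le2^{12A}$.
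\end{proof}

A \textit{design} consists of a \textit{core} $C\subseteq N$, a network $g_C$ on $C$, and a non-empty intersecting family $\Q$ of subsets of $C$, each of which is dominating in $g_C$. The agents outside $C$ are \textit{peripheral}. A network is \textit{generated} by the design if it consists of $g_C$ and, for each peripheral $x$, the links from $x$ to one set $Q\in\Q$ that minimizes $\gamma(x,Q)$. The \textit{value} of the design is
\begin{equation}\label{value}
\Lambda(C,g_C,\Q)=L(g_C)+\sum_{x\notin C}\min_{Q\in\Q}\gamma(x,Q),
\end{equation}
where $L(g_C)$ is the loss (\ref{loss}) for the population $C$ alone.

\begin{theorem}\label{main}
In an $R$-bounded instance, a network is efficient if and only if it is generated by a design of least value among those with $|C|\le K$. This least value is the minimum loss.
\end{theorem}

\begin{proof}
In a generated network, any two peripheral agents have a common neighbor, since $\Q$ is intersecting. A peripheral agent is within distance two of each core agent, since its neighborhood dominates $g_C$. Distances between core agents are at most those in $g_C$. Hence the loss is at most the value of the design. It remains to show that each efficient $g$ is generated by a design with $|C|\le K$ and value $L(g)$.

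Take $C_0$ from Lemma~\ref{cover}. For each pair in $C_0$ that has a common neighbor outside $C_0$, select one such neighbor. Let $C$ consist of $C_0$ and the selected agents, so that $|C|\le|C_0|^2\le K$. Let $g_C$ be the restriction of $g$ to $C$. On a path between members of $C$, any agent outside $C$ lies between two members of $C_0$ and can be replaced by their selected neighbor. So $g_C$ and $g$ give the same distances on $C$.

If $C=N$, take $\Q=\{C\}$. Otherwise take $\Q=\{N_x:x\notin C\}$. Agents outside $C$ have no links to one another and belong to no far pair. Therefore $\Q$ is an intersecting family of dominating sets of $g_C$, and
\[
L(g)=L(g_C)+\sum_{x\notin C}\gamma(x,N_x)\ \ge\ \Lambda(C,g_C,\Q)\ \ge\ \min_{g'}L(g').
\]
As $g$ is efficient, equality holds throughout. In particular, each $N_x$ is a cheapest member of $\Q$ for $x$.
\end{proof}

\subsection{Characteristics of Networks with Non-Separable Costs}

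\subsubsection{Core-periphery structure}

As in the separable model, the periphery has no internal links. However, the core need not be complete and the neighborhoods need not be nested. We now determine which patterns occur in large populations.

Let $\Q$ be a finite non-empty family of finite sets, with union $V$. We say that $\Q$ is the \textit{architecture} of a sequence of networks if the agents can be labeled so that $V$ is a set of agents in each network and the following two conditions hold. For each $Q\in\Q$, the number of agents with neighborhood $Q$ tends to infinity. The number of all other agents stays bounded.

An intersecting family $\Q$ is \textit{critical} if, whenever $h\in Q\in\Q$, some $Q'\in\Q$ has $Q\cap Q'=\{h\}$. The star corresponds to $\{\{h\}\}$. Other examples are the $(k+1)$-element subsets of a set of $2k+1$ hubs, and the lines of a finite projective plane.

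The following lemma constructs instances with a prescribed architecture. Fix $R$, a finite intersecting family $\Q$, and positive integer weights $\mu_Q$. A \textit{selection} assigns to each $Q\in\Q$ a finite set $S_Q$, not necessarily inside $V$, so that the sets $S_Q$ form an intersecting family. Its \textit{price} is $\sum_Q\mu_Q\kappa_Q(S_Q)$, where
\[
\kappa_Q(S)=|S\cap Q|+R\,|S\setminus Q|.
\]

\begin{lemma}\label{transfer}
Suppose that $S_Q=Q$ is the only selection of least price. Then there is a sequence of $R$-bounded instances, with $E=\emptyset$, common benefits and net costs in $\{1,R\}$, for which every sequence of efficient networks has architecture $\Q$.
\end{lemma}

\begin{proof}
The $m$-th instance has the agents in $V$ and, for each $Q$, a further $m\mu_Q$ agents of \textit{type} $Q$. The net cost is $1$ between an agent of type $Q$ and a member of $Q$, and $R$ for all other pairs. This is realized by any $b$ with $b(2)-b(3)\ge1/2$ and by $c_{ij}=\Delta+\gamma_{ij}/2$.

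Let $M=\sum_Q\mu_Q|Q|$ be the least price. Linking all pairs in $V$, and each agent of type $Q$ to $Q$, gives loss at most $mM+R|V|^2$.

Let $g$ be efficient and $m>K$, and apply Theorem~\ref{main}. Pick any one peripheral agent of each type $Q$, and let $S_Q$ be its neighborhood. This is a selection. There are at least $(m-K)\mu_Q$ peripheral agents of type $Q$. They face the same net costs to the core and choose from the same family, so the links of each have net cost $\kappa_Q(S_Q)$. If some $S_Q\ne Q$, it follows that $L(g)\ge(m-K)(M+1)$, which is impossible for large $m$. So for large $m$, every peripheral agent of type $Q$ has neighborhood $Q$.
\end{proof}

\begin{theorem}\label{arch}
(a) Fix $R$, and take a sequence of efficient networks of $R$-bounded instances with $E=\emptyset$ and $n\to\infty$. Some subsequence has an architecture, and the architecture of any subsequence is a critical intersecting family.

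(b) Every critical intersecting family is the architecture of such a sequence for some $R$, with common benefits and only two cost levels.
\end{theorem}

\begin{proof}
(a) Pass to a subsequence in which the cores have the same size, and give them the same labels. Pass to a further subsequence in which, for each subset of the core, the number of peripheral agents with that neighborhood is constant or tends to infinity. The subsets of the second kind form an architecture.

Let $\Q$ be any architecture of a subsequence. Each of its members is eventually the neighborhood of a peripheral agent, so $\Q$ is intersecting. If it is not critical, there are $h\in Q\in\Q$ such that $Q\setminus\{h\}$ meets every member of $\Q$. Let $D$ consist of $V$ and the agents whose neighborhoods are not in $\Q$. Add all missing links inside $D$, and delete $xh$ for every $x\notin D$ with $N_x=Q$. Each agent outside $D$ still has a neighbor in $D$, and any two such agents have a common neighbor. So no pair is far. The added links cost at most $R|D|^2$, which is bounded, while the saving tends to infinity. This contradicts efficiency.

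(b) Take all $\mu_Q=1$ and $R=1+\sum_Q|Q|$. A selection of least price has $S_Q\subseteq Q$ for all $Q$. Given $h\in Q$, choose $Q'$ with $Q\cap Q'=\{h\}$. Since $S_Q$ meets $S_{Q'}$, we have $h\in S_Q$. Hence $S_Q=Q$, and Lemma~\ref{transfer} applies.
\end{proof}

\subsubsection{Size of the core}

The exponent in $K$ has the right order. The construction has two levels: a large population forces each member of a smaller one to keep about $R^2$ links, and the smaller population then needs exponentially many hubs. The second level adapts a device of \cite{el}, in which each complementary pair of sets receives a private common element.

\begin{theorem}\label{size}
Let $R\ge16$ be a power of two. There are $R$-bounded instances, with $E=\emptyset$ and common benefits, in which any set that meets all links of an efficient network has at least $2^{R^2/64-1}$ members.
\end{theorem}

\begin{proof}
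Put $q=R/4$. Consider the $q^2$ non-vertical lines of the affine plane over the field with $q$ elements. They fall into $q$ classes of $q$ parallel lines. For each unordered pair of distinct parallel lines $\ell,\ell'$, create an element $w_{\ell\ell'}$. Let $Q_\ell$ consist of the points of $\ell$ and the $q-1$ elements $w_{\ell\ell'}$. Then $|Q_\ell|=2q-1$, and any two of these sets share exactly one element. Each element of their union lies in at least $2$ and at most $q$ of them.

Split the parallel classes into blocks of four lines, giving $q^2/4$ blocks. In each block, fix two different ways of pairing its lines, labeled $0$ and $1$. These two pairings have no pair in common. Each $\sigma\in\{0,1\}^{q^2/4}$ chooses a pairing in every block. Let $M_\sigma$ be the set of the $q^2/2$ elements $w_{\ell\ell'}$ of the chosen pairs. It contains exactly one element of each $Q_\ell$. Moreover, $M_\sigma\cap M_\tau=\emptyset$ exactly when $\tau$ is the complement $\bar\sigma$ of $\sigma$. For each complementary pair create an element $z_\sigma=z_{\bar\sigma}$, and put $Q_\sigma=M_\sigma\cup\{z_\sigma\}$.

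The sets $Q_\ell$ and $Q_\sigma$ form an intersecting family. Give each $Q_\sigma$ weight $1$ and each $Q_\ell$ weight $1+\sum_\sigma|Q_\sigma|$. Let $(S_\ell,S_\sigma)$ be a selection of least price, and abbreviate $\kappa_{Q_\ell},\kappa_{Q_\sigma}$ to $\kappa_\ell,\kappa_\sigma$.

First we show that $S_\ell=Q_\ell$ for all $\ell$. Call $\ell$ \textit{bad} if $S_\ell\not\subseteq Q_\ell$, and let $k$ be the number of bad lines. An \textit{omission} is a pair $(\ell,h)$ with $h\in Q_\ell\setminus S_\ell$. The bad lines have at most $(2q-1)k$ omissions. If a good line $\ell$ omits $h$, then every other line $\ell'$ with $h\in Q_{\ell'}$ is bad, since otherwise $S_\ell\cap S_{\ell'}=\emptyset$. Thus $h$ lies in the set of some bad line, and $h$ determines $\ell$. So the good lines also have at most $(2q-1)k$ omissions, and
\[
\sum_\ell\kappa_\ell(S_\ell)-\sum_\ell|Q_\ell|\ \ge\ 4qk-2(2q-1)k=2k.
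\]
If $k>0$, the weighted excess is larger than any possible saving on the sets $Q_\sigma$. Hence $k=0$, and there are no omissions.

Now $S_\sigma$ must meet all $q^2$ sets $Q_\ell$. Let $j_\sigma=|S_\sigma\setminus Q_\sigma|$. Each of these $j_\sigma$ elements lies in at most $q$ of the sets $Q_\ell$, each element of $M_\sigma$ lies in two, and $z_\sigma$ lies in none. Therefore
\[
\kappa_\sigma(S_\sigma)\ge\frac{q^2-qj_\sigma}{2}+4qj_\sigma\ge\frac{q^2}{2}+14j_\sigma .
\]
If $j_\sigma+j_{\bar\sigma}>0$, the pair $\sigma,\bar\sigma$ contributes at least $q^2+14$ to the price. Otherwise $S_\sigma\supseteq M_\sigma$ and $S_{\bar\sigma}\supseteq M_{\bar\sigma}$, and both sets must contain $z_\sigma$ in order to meet. They then equal $Q_\sigma$ and $Q_{\bar\sigma}$, and contribute $q^2+2$.

So Lemma~\ref{transfer} applies. The degrees of all $2^{q^2/4-1}$ agents $z_\sigma$ tend to infinity. A set that meets all links contains either all these agents or all neighbors of one of them, which proves the bound for large $m$.
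\end{proof}

\subsubsection{Star structure}

We next give two conditions under which the efficient network is a star. To obtain population thresholds that are polynomial in $R$, we use a coarse version of Theorem~\ref{main}.

\begin{lemma}\label{coarse}
Take an $R$-bounded instance with $E=\emptyset$. Let $0<\varepsilon\le1/(3R)$ and $n\ge5R^2/\varepsilon^3$, and let $g$ be efficient but not a star. There are a set $P$ with $|P|\ge(1-4\varepsilon)n$, sets $Q_x\subseteq N_x\setminus P$ for $x\in P$, and agents $h_1,h_2,h_3\notin P$, not necessarily distinct, such that for every $x\in P$:
\begin{enumerate}
\item[(i)] $Q_x\cap Q_y=\emptyset$ for at most $\varepsilon n$ agents $y\in P$;
\item[(ii)] $|Q_x|\ge2$;
\item[(iii)] $|Q_x|+j_x\ge4$, where $j_x$ is the number of indices $t$ with $h_t\in Q_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparison with a star shows that $g$ has at most $Rn$ links. Let $P_0$ be the set of agents of degree at most $d=2R/\varepsilon$, so that $|P_0|\ge(1-\varepsilon)n$. For $x\in P_0$ put $Q_x=N_x\setminus P_0$. An agent not dominated by $Q_x$ is $x$ itself, is far from $x$, or lies in $\bar N_z\setminus\{x\}$ for some $z\in N_x\cap P_0$. By Lemma~\ref{dom}(a), there are at most
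\[
1+A+d^2\le5R^2/\varepsilon^2\le\varepsilon n
\]
such agents. This proves (i) on $P_0$ and shows that $Q_x\ne\emptyset$.

Suppose $Q_x=\{h\}$. Then $h$ has at most $\varepsilon n$ missing links, and comparison with the star centered at $h$ gives $e(N\setminus\{h\})+f\le R\varepsilon n\le n/3$. If some $z\ne h$ is not linked to $h$, each of the other $n-2$ agents is far from $z$ or is joined to $z$ by a path avoiding $h$. Then $e(N\setminus\{h\})+f\ge n-2$, a contradiction. So $h$ is linked to everyone. Since net costs are positive, $g$ is a star, contrary to assumption. This proves (ii).

To \textit{restrict to} a set $Q_x$ means to discard the agents of $P_0$ whose sets are disjoint from it. This discards at most $\varepsilon n$ agents. We obtain $P$ by at most three restrictions. If all sets have size at least four, any $h_1,h_2,h_3\notin P_0$ satisfy (iii). If the least size is three, restrict to a set of that size and use its three elements.

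Otherwise, restrict to a set $\{u,v\}$ of size two. If all remaining sets of size two contain $u$, use $(u,u,v)$. If not, one of them is $\{v,w\}$ with $w\ne u$, and we restrict to it. If all remaining sets of size two now contain $v$, use $(v,v,u)$. If not, one of them is $\{u,w\}$; restrict to it and use $(u,v,w)$. In each case $j_x\ge1$ for all remaining $x$, and $j_x\ge2$ when $|Q_x|=2$. This proves (iii).
\end{proof}

\begin{theorem}\label{star}
In an $R$-bounded instance with $E=\emptyset$, every efficient network is a star under either of the following conditions:
\begin{enumerate}
\item[(a)] $\rho=\max\gamma_{ij}/\min\gamma_{ij}$ is less than $4$, and $n\ge10^7R^5/(4-\rho)^3$;
\item[(b)] $\gamma_{ik}\le\gamma_{ij}+\gamma_{jk}$ for all distinct $i,j,k$, and $n\ge10^7R^5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $g$ is efficient and not a star. Put $\gamma_{xx}=0$, and let $L_h=\sum_x\gamma_{xh}$ be the loss of the star centered at $h$. We apply Lemma~\ref{coarse}. As the sets $Q_x$ avoid $P$, we have $L(g)\ge\sum_{x\in P}\gamma(x,Q_x)$.

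(a) Put $\eta=4-\rho\le3$, $\lambda=\min_{i\ne j}\gamma_{ij}$ and $\varepsilon=\eta/(100R)$. For $x\in P$,
\begin{align*}
3\gamma(x,Q_x)-\sum_{t=1}^3\gamma_{xh_t}
&\ge\lambda\bigl(3|Q_x|-j_x-(3-j_x)\rho\bigr)\\
&=\lambda\bigl(3(|Q_x|+j_x-4)+(3-j_x)\eta\bigr)\ \ge\ \lambda\eta .
\end{align*}
The last step uses (iii) if $j_x\le2$, and (ii) if $j_x=3$. Since $\eta+3\rho\le12$,
\[
3L(g)-\sum_{t=1}^3L_{h_t}\ge\lambda\bigl(\eta|P|-3\rho(n-|P|)\bigr)\ge\lambda n(\eta-48\varepsilon)>0.
\]
So one of the three stars has smaller loss than $g$, a contradiction.

(b) Put $\varepsilon=1/(120R)$. By (iii), some $a\in\{h_1,h_2,h_3\}$ belongs to $Q_x$ for at least two thirds of the agents $x\in P$ with $|Q_x|=2$. Order the agents with $a$ first. For $x,y\in P$, possibly equal, let $h(x,y)$ be the first element of $Q_x\cap Q_y$ when there is one. For $h\in Q_x$ put
\[
p_{xh}=\frac1n\,\bigl|\{y\in P:h(x,y)=h\}\bigr|,\qquad\text{so that}\quad\sum_{h\in Q_x}p_{xh}\le1 .
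\]

Fix $x\in P$. If some $h\in Q_x$ has $p_{xh}>1/2$, let $v$ be that agent, and otherwise let $v=x$. When $h(x,y)=h$, we have $\gamma_{vy}=\gamma_{hy}$ if $v=h$, and $\gamma_{vy}\le\gamma_{vx}+\gamma_{xh}+\gamma_{hy}$ otherwise. Sum over $y$. By the choice of $v$, the step between $x$ and each $h\in Q_x$ is used at most $n\min\{p_{xh},1-p_{xh}\}$ times, apart from the final steps $\gamma_{hy}$. There are at most $5\varepsilon n$ agents $y$ for which $h(x,y)$ is undefined. With $L^*=\min_hL_h$, we obtain
\[
L^*\le\sum_y\gamma_{y,h(x,y)}+n\sum_{h\in Q_x}\min\{p_{xh},1-p_{xh}\}\gamma_{xh}+5\varepsilon Rn,
\]
where the first sum is over those $y$ for which $h(x,y)$ is defined.

Now sum over $x\in P$ and divide by $n$. Since $h(x,y)=h(y,x)$, the first term becomes $\sum_{x,h}p_{xh}\gamma_{xh}$. The left side is at least $L^*-4\varepsilon Rn$, because $L^*\le Rn$. Hence
\[
L^*\le\sum_{x\in P}\sum_{h\in Q_x}\min\{2p_{xh},1\}\gamma_{xh}+9\varepsilon Rn\ \le\ L(g)-\Gamma+0.075n,
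\]
where $\Gamma=\sum_{x\in P}\sum_{h\in Q_x}\max\{1-2p_{xh},0\}$.

An agent with $|Q_x|\ge3$ contributes at least $1$ to $\Gamma$. If there are at least $0.1n$ such agents, then $\Gamma\ge0.1n$. Otherwise at least $0.86n$ agents of $P$ have $|Q_x|=2$, and at least $0.57n$ of these have $a\in Q_x$. Each of the latter has $p_{xa}\ge0.57$, so its other hub has $p_{xh}\le0.43$. Then $\Gamma\ge0.57\cdot0.14\,n>0.075n$. In both cases $L^*<L(g)$, a contradiction.
\end{proof}

The constant $4$ is sharp. Take three hubs and, for each pair of hubs, $m$ further agents. Let the net cost be $1$ between hubs and from each further agent to its own two hubs, and let it be $\rho\ge4$ for all other pairs. The best star has loss $(2+\rho)m+2$. Joining the hubs by a path and linking each further agent to its own two hubs gives loss $6m+2$. So for every $m\ge1$, some efficient network is not a star if $\rho=4$, and no star is efficient if $\rho>4$.

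Part (b) addresses the costs based on similarity mentioned by \cite{hmd}. Let benefits be common and $c_{ij}=c_i+s_{ij}$, where $c_i>\Delta$ and $s$ is any metric of dissimilarity. Then $\gamma_{ij}=(c_i-\Delta)+(c_j-\Delta)+2s_{ij}$ satisfies the triangle inequality. Under the bounds of Theorem~\ref{star}, the efficient network is therefore a star, whatever the geometry.

Convex costs of distance behave differently. Space the agents evenly on a circle of length one, with arc distance $s_{ij}$. Let $\gamma_{ij}=\alpha+s_{ij}^2$, where $0<\alpha<1/108$. A star has loss $(\alpha+1/12+o(1))n$. Now take three mutually linked hubs that are as evenly spaced as possible, and link every other agent to the nearest two. The loss is $(2\alpha+2/27+o(1))n$, which is smaller. So no star is efficient for large $n$.

\subsubsection{Computation}

Theorem~\ref{main} yields an exact algorithm. The matching hardness statement uses a standard reduction from the dominating set problem; see \cite{lms} and \cite{ss} for similar reductions.

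\begin{theorem}\label{comp}
(a) For fixed $R$, an efficient network of an $R$-bounded instance can be found with $O(n^{K+1})$ arithmetic operations.

(b) Fix a rational-valued common benefit function with $b(2)>b(3)$, and fix rational numbers $\underline c<\overline c$. For rational costs $c_{ij}\in[\underline c,\overline c]$, finding an efficient network is NP-hard if $\underline c\le\Delta<\overline c$, and takes polynomial time otherwise.
\end{theorem}

\begin{proof}
(a) There are $O(n^K)$ designs with $|C|\le K$, and each value (\ref{value}) takes $O(n)$ operations to compute.

(b) If $\overline c\le\Delta$, no net cost is positive and the complete network is efficient. If $\underline c>\Delta$, use (\ref{Rvalue}) and part (a).

In the remaining case put $\theta=2\min\{\overline c-\Delta,\ b(2)-b(3)\}>0$. Every net cost in $[0,\theta]$ is realized by $c_{ij}=\Delta+\gamma_{ij}/2$, and each far pair adds at least $\theta$ to the loss. Given a graph $G$ with $k$ vertices, create agents $v$ and $v'$ for each vertex $v$, and one more agent $x$. Give net cost $0$ to all links $vw$ and $v'w'$, and to the links $vw'$ where $w$ equals $v$ or is adjacent to it in $G$. Give net cost $\theta/(k+1)$ to the links $xv$, and $\theta$ to all others.

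If $D$ is dominating in $G$, take all links of net cost $0$ and the links from $x$ to $D$. No pair is far, and the loss is $|D|\theta/(k+1)<\theta$. Conversely, a network with loss below $\theta$ has no far pair and no link of net cost $\theta$. Since $x$ reaches every $w'$ in two steps, $N_x$ is dominating in $G$, and the loss is $|N_x|\theta/(k+1)$. An efficient network therefore gives a minimum dominating set of $G$, which is NP-hard to find.
\end{proof}

\section{Conclusion}

Under bounded heterogeneity, neither an exact solution nor a small core depends on separability. What is lost without separability is the single center. It is replaced by an intersecting family of sets of hubs, and every critical family occurs for some costs. In large populations without exceptional agents, the single center returns when net costs are metric or differ by a fixed factor below four.

Our constants are not optimized, and Theorem~\ref{main} is informative only when $n>K$. By Theorem~\ref{size}, a bound exponential in $R^2$ is unavoidable. For fixed $R$, the results do not cover instances with many disjoint links of non-positive net cost, or with costs that grow with $n$. In particular, they do not contain the whole separable model. Theorem~\ref{comp} shows that the first of these cases is NP-hard in general, although particular geographies may still be solvable. It also remains to determine which transfers make efficient networks with several hubs stable.

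\end{document}
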